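# Learning Programs over Groups by Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Thérien proved that programs of length $s$ over a fixed group in $\mathbf{G_p}\star\mathbf{Ab}$ can be learned from Membership queries in time $n^{O(\log s)}$. We give a short proof from first principles. On a subcube of dimension $O(\log s)$, the value of the target at one vertex is recovered from the other values by a fixed majority vote. The answers to the small-weight queries can therefore be plugged into a circuit that does not depend on the target, and the learner has no search to carry out and no equations to solve. The same circuit, with a different rule, learns programs over any nilpotent group in polynomial time. This includes their theorem on Abelian groups and answers one of their open questions.

## 1 Introduction

In Angluin's model of Exact learning [Ang88], a few queries may determine a function and yet give no evident way of evaluating it. Gavaldà and Thérien [GT10] met this difficulty in their study of programs over monoids. For some groups, the lower bounds of [PT88, BST90] imply that a program's function is determined by its values on assignments of small weight. The learner must still extend these values to the whole cube.

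Of the three learning strategies in [GT10], this is the one whose algorithms are presented there as new. Its main result, Theorem 9 of that paper, performs the extension in time $n^{O(\log s)}$ for groups in $\mathbf{G_p}\star\mathbf{Ab}$. The proof imports two results from [BST90]: a translation of programs into sums of characters, and a lower bound for such sums. It then selects bases of rows and columns in a Hankel matrix, shows that linear relations on small-weight submatrices hold in the full matrix, and assembles a multiplicity automaton.

In this paper we prove the same theorem without the imported results, the Hankel matrix, or the automaton. More precisely, there are two steps.

**Step 1: Local rules suffice.** Suppose that a known rule gives the value at one vertex of a $k$-dimensional subcube from the values at the others. Then the target can be evaluated anywhere by moving a Hamming ball of radius $k$ from the origin to the input. We borrow the moving ball from the work of Gopalan, Nisan, Servedio, Talwar, and Wigderson on functions of low sensitivity [GNS+16].

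**Step 2: Programs obey a local rule.** For $\mathbf{G_p}\star\mathbf{Ab}$, the rule is an explicit majority vote with $k=O(\log s)$. It is obtained by turning a probabilistic lower bound argument of Tsukiji [Tsu98] into a decoding procedure.

For nilpotent groups, $k$ is constant and the rule is a finite table. Step 1 then gives polynomial-time learning, which was proved for Abelian groups by a separate argument in [GT10, Theorem 8] and left open in general [GT10, Section 3.3].

## 2 Background

### 2.1 Boolean functions

The *weight* $w(u)$ of $u\in\{0,1\}^n$ is its number of ones. We write $\oplus$ for bitwise addition modulo 2 and $e_i$ for the $i$-th unit vector, and we order assignments coordinatewise. For $k\ge1$, a *$k$-face* of a function $f$ on $\{0,1\}^n$ is a function of the form

$$h(y_1,\dots,y_k)=f(z\oplus y_1e_{i_1}\oplus\dots\oplus y_ke_{i_k}),$$

where $z\in\{0,1\}^n$ and $i_1<\dots<i_k$.

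### 2.2 Learning Theory

We use the model of [GT10]. The learner may ask for the value of the target $f$ on any assignment (a *Membership query*). It must output a representation of $f$, which need not be a program. The group is fixed and known, and all hidden constants may depend on it.

As in [GT10, Appendix B], the learner for $\mathbf{G_p}\star\mathbf{Ab}$ is given the number of variables $n$ and the program length $s$. An upper bound on the length suffices, and we assume $n,s\ge2$. Our learners are deterministic and nonadaptive, and they output boolean circuits.

### 2.3 Groups and Programs

All groups are finite. A *program* of length $s$ over $G$ consists of a list $P$ of $s$ instructions and a set $A\subseteq G$. The instruction $(i,g_0,g_1)$ emits $g_{x_i}$ on input $x$. The product of the emitted elements, in order, is denoted $P(x)$, and the program outputs 1 exactly when $P(x)\in A$. The class of functions so computed is $\mathcal B(G)$.

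A group $G$ in $\mathbf{G_p}\star\mathbf{Ab}$ has a normal $p$-subgroup $N$ with $G/N$ Abelian, namely its commutator subgroup. Indeed, the commutator subgroup of a wreath product of a $p$-group by an Abelian group lies in the base group, and the property passes to subgroups, quotients, and direct products. A group is *nilpotent* if it is a direct product of groups of prime power order.

**Fact 1** *If $f$ is computed by a program of length $s$ over $G$, then so is each of its faces.*

To negate a variable, exchange $g_0$ and $g_1$ in the instructions that read it. To fix it to $b$, replace each of these instructions with $(j,g_b,g_b)$, where $j$ is any remaining variable.

## 3 Learning from Local Rules

**Definition 2** *A* $k$-rule *for a boolean function $f$ is a boolean function $R$ of $2^k-1$ bits such that every $k$-face $h$ of $f$ satisfies*

$$h(1^k)=R\big((h(y))_{y\ne1^k}\big).$$

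The following is the "bottom-up" algorithm of [GNS+16, Section 3.1], with an arbitrary rule in place of their vote among neighbors.

**Theorem 3** *Given a circuit of size $r$ computing a $k$-rule for $f$, and the values of $f$ on the assignments of weight less than $k$, one can build a circuit for $f$ in time polynomial in $r$ and $n^k$.*

**Proof.** For an input $x$, let $z_j=x_1\dots x_j0\dots0$. For each $0\le j\le n$ and each $u$ of weight at most $k$, the circuit has a wire $W_j(u)$ carrying $f(z_j\oplus u)$. We define these wires in order of increasing $j$.

Let $w(u)<k$. Then $W_0(u)$ is the given constant $f(u)$, and for $j\ge1$ we set

$$W_j(u)=\begin{cases}W_{j-1}(u)&\text{if }x_j=0,\\ W_{j-1}(u\oplus e_j)&\text{if }x_j=1.\end{cases}$$

Let $w(u)=k$. The values $f(z_j\oplus v)$ for $v\le u$ form a $k$-face of $f$, so we set

$$W_j(u)=R\big((W_j(v))_{v<u}\big).$$

The output is $W_n(0^n)=f(x)$. There are at most $(n+1)^{k+1}$ of these wires, and each needs at most one selection gate or one copy of $R$. ∎

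### 3.1 Groups in $\mathbf{G_p}\star\mathbf{Ab}$

The main theorem is the following.

**Theorem 4** [GT10, Theorem 9] *Let $p$ be a prime and $G\in\mathbf{G_p}\star\mathbf{Ab}$. There is a constant $c=c(G)$ such that functions of $n$ variables computed by programs of length $s$ over $G$ can be learned from Membership queries in time $n^{c\log s}$.*

**Proof.** Let $d=|G|$, let $F$ be a finite field of characteristic $p$ over which $X^d-1$ splits, and put

$$q=|F|,\qquad t=(s+2)^{d-1},\qquad k=d+q\lceil\log_2(3t)\rceil=O(\log s).$$

A *term* is a function $\alpha\prod_i\varphi_i(y_i)$, where $\alpha\in F$, each $\varphi_i$ maps $\{0,1\}$ to $F$, and all but at most $d$ of the $\varphi_i$ are nowhere zero. We obtain a $k$-rule from three claims.

**Claim a.** *Every linear action of $G$ on a finite-dimensional space $V$ over $F$ is upper triangular in some basis.*

*Proof.* Let $V\neq0$, and let $N$ be a normal $p$-subgroup with $G/N$ Abelian. The size of each $N$-orbit in $V$ is a power of $p$, and $p$ divides $|V|$. Hence the subspace of vectors fixed by $N$ has size divisible by $p$, and so is nonzero. It is $G$-invariant because $N$ is normal. On it the elements of $G$ commute, and their eigenvalues lie in $F$ because $g^d=1$. They therefore have a common eigenvector. Take it as the first basis vector and apply induction to the quotient space. □

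**Claim b.** *A function $h$ computed by a program $(P,A)$ of length $s$ over $G$ is a sum of at most $t$ terms.*

*Proof.* Let $G$ act by left multiplication on the $d$-dimensional space of formal $F$-linear combinations of its elements. Let $v$ be the identity of $G$, seen as a vector. Let $\lambda$ be the linear functional equal to 1 on $A$ and to 0 on $G\setminus A$. In the basis of Claim a, the $j$-th instruction emits an invertible upper triangular matrix $M_j$, which depends on one variable. Thus

$$h(y)=\lambda M_1\cdots M_sv=\sum_{1\le r_0\le\dots\le r_s\le d}\lambda_{r_0}\,v_{r_s}\prod_{j=1}^sM_j[r_{j-1},r_j].\tag{1}$$

A nondecreasing sequence $r_0,\dots,r_s$ is determined by how often each of $1,\dots,d-1$ occurs in it, so there are at most $t$ summands. In each of them, fewer than $d$ indices $j$ have $r_{j-1}<r_j$. The other factors $M_j[r_{j-1},r_j]$ are diagonal entries, which never vanish. Grouping the factors by the variable they read shows that each summand is a term. □

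**Claim c.** *If $h:\{0,1\}^k\to F$ is a sum of at most $t$ terms, then at least two thirds of all $a\in F^k$ satisfy*

$$h(1^k)=-\sum_{y\ne1^k}h(y)\prod_{i:\,y_i=0}a_i.\tag{2}$$

*Proof.* Equation (2) says that $\sum_{y}h(y)\prod_{i:\,y_i=0}a_i=0$, where now $y$ ranges over all of $\{0,1\}^k$. A term $\alpha\prod_i\varphi_i(y_i)$ contributes to this sum exactly

$$\alpha\prod_{i=1}^k\big(a_i\varphi_i(0)+\varphi_i(1)\big).$$

Choose $a$ uniformly at random. At least $k-d$ factors have $\varphi_i(0)\ne0$, and each of these vanishes independently with probability $1/q$. So the contribution is nonzero with probability at most $(1-1/q)^{k-d}\le1/(3t)$. By the union bound, all contributions vanish with probability at least $2/3$. □

Define $R$ to output 1 if the right-hand side of (2) equals 1 for more than half of all $a\in F^k$, and 0 otherwise. By Fact 1 and Claims b and c, $R$ is a $k$-rule for the target. It counts $q^k$ votes, each a sum of fewer than $2^k$ products, so a circuit for it can be written down in time $2^{O(k)}$.

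The learner queries all assignments of weight less than $k$ and applies Theorem 3. The total time is $n^{O(k)}=n^{O(\log s)}$. ∎

This completes the proof of the main theorem. If a hypothesis of polynomial size is wanted, like the automaton of [GT10], the circuit can be compressed afterwards with no further queries; see Appendix B.

### 3.2 Abelian and Nilpotent Groups

When $k$ is constant, it is enough to know that a rule exists.

**Theorem 5** *Let $G$ be a nilpotent group, for instance an Abelian group. There is a constant $c=c(G)$ such that $\mathcal B(G)$ can be learned from Membership queries in time $n^c$.*

We use a form of the known lower bound for nilpotent groups [PT88, BST90].

**Lemma 6** *For every nilpotent group $H$ there is a $k\ge 1$ such that every list of instructions $P$ over $H$ on $k$ variables satisfies $P(y)=P(1^k)$ for some $y\ne1^k$.*

For Abelian $H$, take $k=|H|$ and write $P(y)=g\prod_ig_i^{y_i}$. Two of the $k+1$ products $g_1\cdots g_j$, for $0\le j\le k$, coincide. So some nonempty block of the $g_i$ has product 1, and we obtain $y$ from $1^k$ by setting that block to zero. The general case is proved in Appendix A.

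**Proof of Theorem 5.** Take $k$ from Lemma 6 for $H=G\times G$. Let $h,h'\in\mathcal B(G)$ be functions of $k$ variables. Run their programs one after the other, each in its own coordinate of $H$. The lemma gives a single $y\ne1^k$ with $h(y)=h(1^k)$ and $h'(y)=h'(1^k)$. Hence, if $h$ and $h'$ agree outside $1^k$, they also agree at $1^k$.

There is thus a function $R$ that gives $h(1^k)$ from the other values, for every $h\in\mathcal B(G)$ on $k$ variables. By Fact 1, it is a $k$-rule for every target. Its table is finite and depends only on $G$, so we build it into the learner and apply Theorem 3. ∎

### 3.3 Interpretation in Circuit Terms

A $\mathrm{MOD}_m$ gate tests whether the sum of its inputs modulo $m$ lies in an arbitrary accepting set. The class $\mathrm{NC}^0_\ell$ consists of the functions of at most $\ell$ variables. Two known simulations, recalled in [GT10, Sections 3.2 and 3.3], translate our theorems to circuits.

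For fixed $m$ and prime $p$, programs over a single group in $\mathbf{G_p}\star\mathbf{Ab}$ simulate $\mathrm{MOD}_p\circ\mathrm{MOD}_m$ circuits with polynomial overhead [BST90]. For fixed $m,\ell,b$, programs over a single nilpotent group compute all boolean combinations of $b$ circuits in $\mathrm{MOD}_m\circ\mathrm{NC}^0_\ell$ [PT88]. Therefore:

**Corollary 7** *Fix $m,\ell,b$ and a prime $p$. Membership queries suffice to learn*

1. *$\mathrm{MOD}_p\circ\mathrm{MOD}_m$ circuits of size $s$, in time $n^{O(\log s)}$;*
2. *boolean combinations of $b$ circuits in $\mathrm{MOD}_m\circ\mathrm{NC}^0_\ell$, in polynomial time.*

Part 1 is Corollary 11 of [GT10]. Part 2 was open there even for $b=1$.

### 3.4 Related Work

Claim a is classical; see [AMSV09] for its extension to semigroups. Claim b is a variant of the translation into sums of characters in [BST90]. Testing such a sum against a random character is the idea of Tsukiji's proof of the lower bound for AND [Tsu98], as presented in [Sau18, Theorem 5.3].

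Our contribution is the observation that such a test computes the missing value of a face, by a formula independent of the target, and that this is all the moving ball of [GNS+16] needs. To our knowledge, neither this proof nor Theorem 5 for general nilpotent groups has appeared before.

The usual route from a lower bound to a learner first deduces that a small set of assignments detects every nonzero function of the relevant kind. It then reconstructs an automaton by rank computations in the manner of [BBB+00]. That is the route of [GT10], and even a streamlined version of it needs the rank argument in addition to the lower bound. Here, the calculation that would prove the lower bound already supplies the rule.

## 4 Conclusions and Future Work

Both Membership-query algorithms of [GT10], and their extension to nilpotent groups, come from one circuit whose constants are the answers to the queries. Only the local rule changes with the group.

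The argument does not produce a program over $G$, so it says nothing about proper learning. Nor does it decide whether $\mathbf{G_p}\star\mathbf{Ab}$ can be learned from Membership queries in deterministic polynomial time.

## Appendices

Neither appendix is needed for Theorem 4 or for the Abelian case of Theorem 5.

### Appendix A: Proof of Lemma 6

We use the standard Ramsey argument (cf. [BST90]). Identify an assignment with its set of ones. After negating all variables, it suffices to find a nonempty set $Y$ with $P(Y)=P(\emptyset)$.

Let $d=|H|$, and write $H$ as a direct product of $p$-groups $H_p$, for the primes $p$ dividing $d$. The orbit count in Claim a shows that $H_p$ fixes a nonzero vector in every nonzero finite-dimensional representation over $\mathbb F_p$. By induction, its regular representation is upper triangular with ones on the diagonal, in a suitable basis.

Let $\pi(y)$ be any entry of the matrix representing the $H_p$-component of $P(y)$. Expand it as in (1). Since the diagonal entries are 1, each summand depends on fewer than $d$ variables. So $\pi$ is a multilinear polynomial over $\mathbb F_p$ of degree less than $d$.

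Color each set $U$ of fewer than $d$ variables with $P(U)\in H$. By Ramsey's theorem, if $k$ is large enough in terms of $d$, there is a set $Y$ of $L=d!$ variables within which the color of $U$ depends only on $|U|$. The coefficient in $\pi$ of the monomial with variable set $U$ is $\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\pi(U')$. For $U\subseteq Y$ of size $j<d$, it therefore has a value $\gamma_j$ that depends only on $j$. Hence

$$\pi(Y)=\pi(\emptyset)+\sum_{j=1}^{d-1}\gamma_j\binom Lj.$$

For $1\le j<d$, the number $\binom Lj=\frac Lj\binom{L-1}{j-1}$ is divisible by $d$, and so by $p$. Thus $\pi(Y)=\pi(\emptyset)$ for every entry $\pi$ and every $p$. Regular representations are faithful, so $P(Y)=P(\emptyset)$. ∎

### Appendix B: Hypotheses of Polynomial Size

A *multiplicity automaton* over $F$ has weights in $F$ on its transitions. Its value on a word is the sum, over accepting paths, of the product of the weights along the path. We keep the notation of Theorem 4 and apply the usual basis construction for these automata [BBB+00].

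**Proposition 8** *The circuit produced in Theorem 4 can be converted, in time $n^{O(\log s)}$ and without queries, into a multiplicity automaton for the target $f$ with at most $(n+1)t$ states.*

**Proof.** For $u\in\{0,1\}^j$, let $f_u(y)=f(uy)$, and let $V_j$ be the span of these functions. Write $f$ as a sum of at most $t$ terms. Then $V_j$ lies in the span of the terms obtained by deleting the first $j$ factors $\varphi_i$ from each. So $\dim V_j\le t$, and every $g\in V_j$, as well as every face of $g$, is a sum of at most $t$ terms.

If $g\in V_j$ vanishes on all assignments of weight less than $k$, then $g=0$. Otherwise, a nonzero point of least weight would be the top vertex of a $k$-face that vanishes elsewhere, contradicting (2). We can therefore find linear relations among given functions $f_u$ by Gaussian elimination on their values at weight less than $k$. The circuit supplies these values.

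If $f=0$, output the zero automaton. Otherwise let $B_0$ consist of the empty word. Suppose $B_j$ indexes a basis of $V_j$. The functions $f_{ub}$, with $u\in B_j$ and $b\in\{0,1\}$, span $V_{j+1}$. Choose a basis among them, indexed by $B_{j+1}$, and write

$$f_{ub}=\sum_{v\in B_{j+1}}\mu_{u,b,v}\,f_v.$$

The states are the words in $B_0\cup\dots\cup B_n$, and the transition from $u$ to $v$ on letter $b$ has weight $\mu_{u,b,v}$. The empty word is initial. The words in $B_n$, on which $f$ equals 1, are accepting. By downward induction on $|u|$, the automaton started at $u$ computes $f_u$, so the automaton computes $f$. The construction uses $n$ eliminations, each on at most $2t$ vectors of length $n^{O(k)}$. ∎
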